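# Sharp Bounds on the Failure of Monotonicity for Bounded Operators That Are Stably Pseudomonotone with Respect to a Connected Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

An operator $A$ is stably pseudomonotone with respect to a set $V$ if $A-\xi$ is pseudomonotone for every $\xi\in V$. This hypothesis is a standard substitute for monotonicity in the theory of variational–hemivariational inequalities. In this paper, we determine how far it allows $A$ to be from a monotone operator, when $A$ is a locally bounded set-valued operator on an open convex subset of $\mathbb R^n$, $n\ge2$, and $V$ is connected. The answer depends on the dimension $k$ of the affine hull of $V$. If $k=n$ and both $A$ and its domain are bounded, then $A+\lambda I$ is monotone outside a set of measure $O(\lambda^{1-n})$, with explicit constants. If $k\ge3$, then $A$ has locally bounded variation, the singular part of its derivative is symmetric and positive semidefinite, its curl lies in $L^2_{\rm loc}$, and the negative part of its symmetrized derivative lies in $L^{k-1}_{\rm loc}$. For bounded $V$, these exponents are optimal, and bounded variation can fail whenever $k\le2$. Finally, for $k\ge 3$, we obtain a pointwise test under which a vector variational–hemivariational inequality is the stationarity condition of a nonsmooth multiobjective problem.

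**Keywords:** stable pseudomonotonicity; monotone operators; bounded variation; higher integrability; vector variational–hemivariational inequalities

**MSC:** 47H05; 47J20; 49J52; 26B30

## 1. Introduction

Pseudomonotone operators were introduced by Karamardian [1]. Unlike monotonicity, pseudomonotonicity can be destroyed by adding a constant vector. This led He [2] to study operators that remain pseudomonotone under all translations from a given set $V$. Costea and Rădulescu [3] and Tang and Huang [4] applied such conditions to hemivariational inequalities, with $V$ built from the subgradients of the nonconvex potential. Recently, Upadhyay, Sain and Stancu-Minasian [5] extended the notion to bifunctions in their study of generalized Stampacchia mixed weak vector variational–hemivariational inequalities (in short, GSMWVVHIs).

The scope of these results depends on how much weaker than monotonicity the hypothesis is. The examples that separate the two notions in [5] are posed on a segment, so they do not show what happens in higher dimensions.

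For certain unbounded sets $V$, nothing is gained. Aussel, Corvellec and Lassonde [6] observed that an operator is monotone if all its translates are quasimonotone. Hadjisavvas [7] showed that the translates along one suitable line suffice; see also [8,9]. For bounded $V$, this conclusion is false. The corresponding functions, which remain quasiconvex under small linear perturbations, were studied by Phu and An [10], and Barron, Goebel and Jensen [11] characterized them by second-order conditions. Generic continuity of pseudomonotone operators was investigated in [12].

For monotone operators, much finer information is available. Alberti and Ambrosio [13] proved that they have locally bounded variation and graphs of locally finite area. Gutiérrez and Montanari [14] proved bounded deformation results for maps that are monotone with respect to other costs. None of these works estimates the failure of monotonicity under stable pseudomonotonicity.

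Motivated by [5], we consider connected sets $V$, since the set used there is the range of a Clarke subdifferential, up to sign, and is therefore connected. Let $k$ be the dimension of the affine hull of $V$, and let $n\ge2$. Our contributions are the following.

(a) Suppose that $V$ contains the ball of radius $\varepsilon$ about the origin, that $A$ is bounded by $M\ge\varepsilon$, and that its domain is a ball of radius $\rho$. Then $A+\lambda I$ is monotone outside a set whose proportion of the domain is at most
$$480\,\frac{M^2}{\varepsilon^2}\Big(\frac{560\,M^3}{\varepsilon^2\rho\lambda}\Big)^{n-1}$$
(Theorem 1). Above a threshold for $\lambda$ that does not depend on $n$, this proportion is exponentially small in $n$. Both the exponent and the order of the threshold are optimal.

(b) If $A$ is locally bounded on an open convex set and $k\ge3$, then $A$ has locally bounded variation and is monotone up to an error in $L^{k-1}_{\rm loc}$. Its curl lies in $L^2_{\rm loc}$ (Theorem 2). For bounded $V$, the exponents and the condition $k\ge3$ are sharp (Theorem 3).

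(c) For the data of a GSMWVVHI given on an open convex set, with $k\ge3$ for every criterion and under the regularity assumptions of Section 5, symmetry of the Jacobians almost everywhere yields locally Lipschitz potentials. The inequality is then a stationarity condition for a multiobjective problem (Theorem 4). A link of this kind is proposed as future work in [5].

Section 2 collects the preliminaries. Sections 3 and 4 prove (a) and (b), together with the examples that show their sharpness. Section 5 contains the application, and Section 6 lists the questions left open.

## 2. Notations and Mathematical Preliminaries

Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,r)$ for the closed ball, and $\mathcal L^n$ for Lebesgue outer measure. All set-valued operators have nonempty values. For a square matrix $X$, we measure the failure of monotonicity by
$$\kappa(X):=\max\Big\{0,\ -\min_{|e|=1}\langle Xe,e\rangle\Big\}.$$
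The compression of $X$ to a subspace $G$ is denoted by $X|_G$. For a locally integrable vector field $u$, the symbols $Du$ and $\mathcal Eu$ denote its distributional derivative and the symmetric part of that derivative. The approximate Jacobian is $\nabla u$, and $D^su$ is the singular part of $Du$ when $Du$ is a measure.

The following definition includes a relaxation parameter, which is needed in Section 5.

**Definition 1.** Let $\Omega\subseteq\mathbb R^n$ be convex, $V\subseteq\mathbb R^n$ be nonempty, and $\alpha\ge0$. An operator $A:\Omega\rightrightarrows\mathbb R^n$ is *$\alpha$-relaxed stably pseudomonotone with respect to $V$* if
$$\langle a-\xi,y-x\rangle\ge0\ \Longrightarrow\ \langle b-\xi,y-x\rangle\ge-\alpha|y-x|^2 \tag{1}$$
for all $x,y\in\Omega$, $a\in A(x)$, $b\in A(y)$ and $\xi\in V$. If $\alpha=0$, then $A$ is *stably pseudomonotone with respect to $V$*.

Suppose that $V$ is connected. A linear functional maps $V$ onto an interval, so it takes the same values on $V$ as on $\operatorname{co}V$. Hence (1) holds for all $\xi\in\operatorname{co}V$. After translating $A$ and $V$ by the same vector, we may therefore assume the following.

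**(N)** There are a $k$-dimensional linear subspace $E$ and $\varepsilon>0$ such that (1) holds for all $\xi\in E\cap\mathbb B(0,\varepsilon)$.

Let $\Pi$ be the orthogonal projection onto $E$, and put
$$\Gamma(t):=\{e\in\mathbb R^n:|\langle t,e\rangle|<\varepsilon|\Pi e|\},\qquad \tau_c(s):=\max\{-c,\min\{c,s\}\}.$$

**Lemma 1.** *Assume (N). Let $y=x+re$ with $|e|=1$ and $r>0$, and let $a\in A(x)$, $b\in A(y)$.*

*(i) If $0<c\le\varepsilon|\Pi e|$, then $\tau_c(\langle b,e\rangle)\ge\tau_c(\langle a,e\rangle)-\alpha r$.*

*(ii) If $e\in\Gamma(a)$, then $\langle b-a,e\rangle\ge-\alpha r$.*

**Proof.** Every $s$ with $|s|\le\varepsilon|\Pi e|$ equals $\langle\xi,e\rangle$ for some $\xi\in E\cap\mathbb B(0,\varepsilon)$. For such $s$, the inequality $\langle a,e\rangle\ge s$ therefore implies $\langle b,e\rangle\ge s-\alpha r$. For (i), take $s=\tau_c(\langle a,e\rangle)$, the case $s=-c$ being trivial. For (ii), take $s=\langle a,e\rangle$. $\square$

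We also need two facts about matrices.

**Lemma 2.** *(i) If $P$ is symmetric and positive semidefinite and $\kappa(X)=0$, then $\det X\ge0$ and $\det(P+X)\ge\det P+\det X$.*

*(ii) Let $M\ge\varepsilon$ and $|t|\le M$, and suppose that $\langle Xe,e\rangle\ge0$ on $\Gamma(t)$. If $w\in E$ is a unit vector with $|\langle t,w\rangle|\le\varepsilon/2$, then*
$$\langle Xw,w\rangle\ge\Big(\frac{\varepsilon}{5M}\Big)^2\kappa(X).$$

**Proof.** (i) In any orthonormal basis, the principal submatrices of $X$ have no negative real eigenvalues, so their determinants are nonnegative. Diagonalize $P$ and expand $\det(P+X)$ in these principal minors.

(ii) Let $\eta=\varepsilon/(5M)$ and $|e|=1$. Then
$$|\langle t,w\pm\eta e\rangle|\le\tfrac7{10}\varepsilon<\tfrac45\varepsilon\le\varepsilon|\Pi(w\pm\eta e)|,$$
so $w\pm\eta e\in\Gamma(t)$. Averaging the two resulting inequalities gives $\langle Xw,w\rangle+\eta^2\langle Xe,e\rangle\ge0$. Since also $w\in\Gamma(t)$, the claim follows. $\square$

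The first part of the next lemma follows Hajłasz [15]. We include the short argument.

**Lemma 3.** *Let $v:\mathbb R^n\to\mathbb R^n$ be bounded, measurable and compactly supported, and let $\mathcal Ev$ be a finite measure. Then there is a constant $C$ such that, for every $\lambda>0$, the map $v$ agrees with a $C\lambda$-Lipschitz map $v_\lambda$ outside a set of measure at most $C/\lambda$. In particular, $\nabla v$ exists almost everywhere. If $\nabla v\in L^1$, then $v\in BV$.*

**Proof.** Put $\mathfrak m=\mathcal Ev$. The identity $\Delta v_i=\sum_j(2\partial_j\mathfrak m_{ij}-\partial_i\mathfrak m_{jj})$ gives $v=K*\mathfrak m$, where $K$ is smooth away from the origin and homogeneous of degree $1-n$.

Let $g$ be the sum of the Hardy–Littlewood maximal function of $|\mathfrak m|$ and the maximal singular integral of $\mathfrak m$ with kernel $\nabla K$. The weak $(1,1)$ estimates [16] give $\mathcal L^n(\{g>\lambda\})\le C/\lambda$. Split the integral for $v(y)-v(x)$ at $|z-x|=2|y-x|$, and expand $K$ to first order in the outer region. This yields
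$$|v(y)-v(x)|\le C|y-x|\,(g(x)+g(y))$$
for $x,y$ outside a null set. Extend $v$ from $\{g\le\lambda\}$, with this null set removed, to a $C\lambda$-Lipschitz map $v_\lambda$ with $|v_\lambda|\le\sup|v|$.

Then $v_\lambda\to v$ in $L^1$ as $\lambda\to\infty$, and $\int|\n\nabla v_\lambda|\le\int|\nabla v|+C'$ with $C'$ independent of $\lambda$. Lower semicontinuity of the total variation proves the last assertion. $\square$

We use two further known results. The first combines Alberti's rank-one theorem [17] with Vol'pert's chain rule ([18], Theorem 3.96).

**Lemma 4.** *Let $u\in BV_{\rm loc}(\Omega;\mathbb R^n)$. Then $D^su=d\otimes\nu\,|D^su|$ for some unit vector fields $d,\nu$. If $\varphi\in C^1(\mathbb R)$ is Lipschitz and $e\in\mathbb R^n$, then the singular part of $\partial_e[\varphi(\langle u,e\rangle)]$ is*
$$\Big(\int_0^1\varphi'\big(\langle(1-s)u^-+su^+,e\rangle\big)\,ds\Big)\langle d,e\rangle\langle\nu,e\rangle\,|D^su|.$$
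*Here $u^\pm$ are the one-sided traces on the jump set, and both equal the approximate limit of $u$ elsewhere.*

A *laminate of finite order* is a probability measure on matrices obtained from a Dirac mass by finitely many splittings. Each splitting replaces an atom by two atoms with the same total mass and barycenter whose difference has rank one. The next result is from Müller and Šverák ([19], Lemma 3.2).

**Lemma 5.** *Let $\sum_i\theta_i\delta_{Z_i}$ be a laminate of finite order with distinct atoms and barycenter $Z$, and let $Q$ be a bounded open set. For every sufficiently small $\delta>0$, there is a Lipschitz map $v$ with $v(x)=Zx$ on $\partial Q$, $|v(x)-Zx|<\delta$ on $Q$, and*
$$\mathcal L^n(\{x\in Q:|\nabla v(x)-Z_i|<\delta\})=\theta_i\,\mathcal L^n(Q)\quad\text{for every }i.$$

## 3. Monotonicity outside a Small Set

In this section, we treat the case $k=n$. For $\lambda>0$, define
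$$\mathcal N_\lambda:=\big\{x\in\Omega:\ \langle b-a,y-x\rangle<-\lambda|y-x|^2\ \text{ for some }y\in\Omega,\ a\in A(x),\ b\in A(y)\big\}.$$
The operator $A+\lambda I$ is monotone on $\Omega\setminus\mathcal N_\lambda$. In fact, its monotonicity inequality holds as soon as one of the two points lies outside $\mathcal N_\lambda$.

The following theorem bounds $\mathcal N_\lambda$ without any continuity assumption on $A$.

**Theorem 1.** *Let $\Omega\subseteq\mathbb B(0,\rho)$ be convex, and let $A:\Omega\rightrightarrows\mathbb B(0,M)$ be stably pseudomonotone with respect to $\mathbb B(0,\varepsilon)$, where $0<\varepsilon\le M$. Put $\mu=M/\varepsilon$. Then, for every $\lambda>0$,*
$$\frac{\mathcal L^n(\mathcal N_\lambda)}{\mathcal L^n(\mathbb B(0,\rho))}\le480\,\mu^2\Big(\frac{560\,\mu^2M}{\rho\lambda}\Big)^{n-1}.\tag{2}$$

**Proof.** Call $q=(x,a,y,b)$ a *violation* if $x\ne y$, $a\in A(x)$, $b\in A(y)$, and
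$$h:=\langle a-b,e\rangle>0,\qquad\text{where } r:=|y-x|,\quad e:=(y-x)/r.$$
We attach a set of hyperplanes to each violation and show that well-separated violations receive disjoint sets. For $\theta\in[\frac13,\frac23]$, put
$$x_\theta=(1-\theta)x+\theta y,\qquad a_\theta=(1-\theta)a+\theta b,\qquad R=3\mu r,\qquad\delta=\frac h{14\mu M}.$$
Since $h\le2M$, we have $\delta\le1/(7\mu)$.

**Step 1.** We define the set of hyperplanes and bound its measure from below.

We have $\langle b,e\rangle<\langle a,e\rangle$, whereas Lemma 1(i) gives $\tau_\varepsilon(\langle b,e\rangle)\ge\tau_\varepsilon(\langle a,e\rangle)$. Hence the two numbers are both at least $\varepsilon$ or both at most $-\varepsilon$. It follows that $|\langle a_\theta,e\rangle|\ge\varepsilon$. Consequently, every $\nu$ in the cap
$$C_\theta:=\big\{\nu\in S^{n-1}:\big|\nu-a_\theta/|a_\theta|\big|\le\delta\big\}$$
satisfies $|\langle\nu,e\rangle|\ge1/\mu-\delta\ge1/(2\mu)$. Define the compact set
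$$\Sigma(q):=\big\{(\nu,\langle\nu,x_\theta\rangle):\theta\in[\tfrac13,\tfrac23],\ \nu\in C_\theta\big\}\subseteq S^{n-1}\times[-\rho,\rho].$$

Let $\sigma$ be the uniform probability measure on the sphere. A cap of radius $\delta\le2$ has measure at least $\frac12(\delta/2)^{n-1}$ ([20], Lemma 2.3). For fixed $\nu$, the function $\theta\mapsto\langle\nu,x_\theta\rangle$ is affine with slope $r\langle\nu,e\rangle$. Fubini's theorem therefore gives
$$(\sigma\times\mathcal L^1)(\Sigma(q))\ge\frac r{2\mu}\int_{1/3}^{2/3}\sigma(C_\theta)\,d\theta\ge\frac r{12\mu}\Big(\frac h{28\mu M}\Big)^{n-1}.\tag{3}$$

**Step 2.** We show that, for $\nu\in C_\theta$,
$$\langle c,w\rangle>0\quad\text{whenever}\quad w\perp\nu,\quad|w|\ge R,\quad z:=x_\theta+w\in\Omega,\quad c\in A(z).\tag{4}$$

By Lemma 1(i) and the convexity of $\Omega$, it suffices to treat $|w|=R$. Put
$$d_1=z-x=w+\theta re,\qquad d_2=z-y=w-(1-\theta)re,\qquad s_1=\langle a,d_1\rangle,\qquad s_2=\langle b,d_2\rangle.$$
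Since $w\perp\nu$, we have $|\langle a_\theta,w\rangle|\le M\delta R=\frac3{14}hr$. Hence
$$(1-\theta)s_1+\theta s_2=\langle a_\theta,w\rangle+\theta(1-\theta)hr\ge\big(\tfrac29-\tfrac3{14}\big)hr>0.\tag{5}$$
Moreover, $\varepsilon|d_i|\ge\varepsilon(R-r)\ge2Mr$. Thus every number in $[-2Mr,2Mr]$ has the form $\langle\xi,d_i\rangle$ with $|\xi|\le\varepsilon$, and (1) yields
$$s_i\ge-2Mr\ \Longrightarrow\ \langle c,d_i\rangle\ge\min\{s_i,2Mr\}.\tag{6}$$

If $s_i>Mr$ for some $i$, then (6) gives $\langle c,w\rangle\ge\langle c,d_i\rangle-Mr>0$. Otherwise $s_1,s_2\le Mr$, and (5) forces $s_1,s_2>-2Mr$. In that case, (6) gives $\langle c,d_i\rangle\ge s_i$ for both $i$. Since $w=(1-\theta)d_1+\theta d_2$, inequality (5) proves (4).

**Step 3.** Put $B(q):=\mathbb B(x,4\mu r)$, which contains every ball $\mathbb B(x_\theta,R)$. We show that disjoint balls $B(q)$ and $B(q')$ have disjoint sets $\Sigma(q)$ and $\Sigma(q')$.

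Otherwise, there are $\theta,\theta'$ and $\nu\in C_\theta\cap C'_{\theta'}$ with $x'_{\theta'}-x_\theta\perp\nu$. The segment from $x_\theta$ to $x'_{\theta'}$ lies in $\Omega$ and contains a point $z$ outside both balls. For $c\in A(z)$, (4) gives
$$\langle c,z-x_\theta\rangle>0\quad\text{and}\quad\langle c,z-x'_{\theta'}\rangle>0.$$
This is impossible, because the two displacement vectors have opposite directions.

The total measure of $S^{n-1}\times[-\rho,\rho]$ is $2\rho$. By (3), any violations $q_i$ with pairwise disjoint balls therefore satisfy
$$\sum_ir_ih_i^{\,n-1}\le24\mu\rho\,(28\mu M)^{n-1}.\tag{7}$$

**Step 4.** Each point of $\mathcal N_\lambda$ is the center of a ball $B(q)$ with $h>\lambda r$. By the Vitali covering lemma, there are countably many disjoint balls $B(q_i)$ of this kind whose fivefold enlargements cover $\mathcal N_\lambda$. By (7),
$$\frac{\mathcal L^n(\mathcal N_\lambda)}{\mathcal L^n(\mathbb B(0,\rho))}\le\Big(\frac{20\mu}\rho\Big)^n\sum_ir_i^n\le\Big(\frac{20\mu}\rho\Big)^n24\mu\rho\Big(\frac{28\mu M}\lambda\Big)^{n-1}.$$
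This is (2). $\square$

Inequality (7) also shows that downward jumps are confined to a set of dimension at most one, whatever the value of $n$.

**Corollary 1.** *Under the hypotheses of Theorem 1, the set of points $x\in\Omega$ at which*
$$\limsup_{y\to x}\ \sup_{a\in A(x),\,b\in A(y)}\frac{\langle a-b,y-x\rangle}{|y-x|}>0$$
*has $\sigma$-finite one-dimensional Hausdorff measure.*

**Proof.** Fix $m\in\mathbb N$ and consider the points where the upper limit exceeds $1/m$. Each is the first point of violations with $h>1/m$ and arbitrarily small $r$. The Vitali lemma and (7) provide covers of this set by arbitrarily small balls with a uniformly bounded sum of radii. $\square$

**Remark 1.** Suppose that $A$ is only $\alpha$-relaxed and that $\alpha\rho\le\varepsilon/2$. Applying (1) with $\xi-\alpha x$ in place of $\xi$ shows that $A+\alpha I$ is stably pseudomonotone with respect to $\mathbb B(0,\varepsilon/2)$. A violation with $h>\lambda r$ has $r<2M/\lambda$, so we may cover a compact domain by finitely many small balls. Thus, if $k=n$ and $A$ is bounded on a compact convex domain, then $\mathcal L^n(\mathcal N_\lambda)=O(\lambda^{1-n})$ as $\lambda\to\infty$, for every $\alpha\ge0$.

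For $\lambda=1120\mu^2M/\rho$, the proportion in (2) is at most $480\mu^22^{1-n}$. The following example shows that this threshold is optimal up to an absolute factor, in every dimension.

**Example 1.** Let $\mu\ge8$ and $\lambda_0=\mu^2M/(50\rho)$. On $\mathbb B(0,\rho)$, define $A(x)=\varphi(|x|)x/|x|$ and $A(0)=0$, where $\varphi$ is continuous and piecewise affine. On $[0,\rho/2]$, let $\varphi(s)=2Ms/\rho$. On $[\rho/2,\rho]$, let $\varphi$ take values in $[M/2,M]$ and alternate between descents of slope $-\lambda_0$ and ascents. Make the ascents so short that the descending shells fill at least half of the ball. The interiors of these shells lie in $\mathcal N_\lambda$ for every $\lambda<\lambda_0$.

For a unit vector $e$, put $e_r=\langle x,e\rangle/|x|$. Along a line in direction $e$, the derivative of $\langle A,e\rangle$ is
$$\varphi'e_r^2+\frac{\varphi}{|x|}(1-e_r^2).$$
This is positive in the inner ball. In the outer shell, $|\langle A,e\rangle|\le2\varepsilon$ implies $e_r^2\le16/\mu^2\le\frac14$, and then the derivative is at least $(\frac38-\frac{16}{50})M/\rho>0$. Hence $\langle A,e\rangle$ cannot descend through a level in $[-\varepsilon,\varepsilon]$, and $A$ satisfies the hypotheses of Theorem 1.

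## 4. Bounded Variation and Integrability of the Monotonicity Defect

In this section, $V$ may have empty interior. The following theorem describes the derivative of $A$.

**Theorem 2.** *Let $\Omega\subseteq\mathbb R^n$ be open and convex. Let $A:\Omega\rightrightarrows\mathbb R^n$ be locally bounded and $\alpha$-relaxed stably pseudomonotone with respect to a connected set whose affine hull has dimension $k\ge3$. Then $A$ is single-valued almost everywhere, and every selection $u$ of $A$ has the following properties:*

*(i) $u\in BV_{\rm loc}(\Omega;\mathbb R^n)$;*

*(ii) $D^su=\nu\otimes\nu\,|D^su|$ for a unit vector field $\nu$;*

*(iii) $\kappa(\nabla u)\in L^{k-1}_{\rm loc}(\Omega)$;*

*(iv) $\nabla u-\nabla u^{\mathsf T}\in L^2_{\rm loc}(\Omega)$.*

*In particular, the distributional curl of $u$ belongs to $L^2_{\rm loc}$, and the measure $\mathcal Eu+\kappa(\nabla u)I\,\mathcal L^n$ is positive semidefinite.*

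**Proof.** Assume (N). The assertions are local, so fix $B_0=\mathbb B(x_0,2\rho)\subseteq\Omega$, and let $B$ be the concentric open ball of radius $\rho$. Choose $M\ge\varepsilon$ bounding $A$ on $B_0$.

**Step 1.** We show that $A$ is single-valued and continuous at almost every point.

Suppose that $x\in\operatorname{int}B_0$, $a\in A(x)$, $x_m\to x$, and $A(x_m)\ni b_m\to b\ne a$, where $x_m=x$ is allowed. Choose $\xi\in E\cap\mathbb B(0,\varepsilon)$ off the line through $a$ and $b$. Then there are a unit vector $e$ and $\delta>0$ with
$$\langle a-\xi,e\rangle>\delta,\qquad\langle b-\xi,e\rangle<-\delta.$$
The triple $(\xi,e,\delta)$ can be taken from a fixed countable set. Thus $x\in\overline{U^+}\cap\overline{U^-}$, where
$$U^\pm:=\{z\in B_0:\pm\langle c-\xi,e\rangle>\delta\text{ for some }c\in A(z)\}.$$
If $z$ and $z+re$ both belong to this intersection and $r>0$, approximate them by points of $U^+$ and $U^-$, respectively. Then (1) gives $\alpha r\ge\delta$. The compact set $\overline{U^+}\cap\overline{U^-}$ therefore meets each line parallel to $e$ in a finite set, so it is null. This proves the claim. In particular, $u$ is measurable.

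**Step 2.** We show that, for small $h\in\mathbb R^n\setminus\{0\}$,
$$\int_B|\langle u(x+h)-u(x),h\rangle|\,dx\le C|h|^2.\tag{8}$$

Put $\eta=\varepsilon/20$ and $\Lambda=M/\eta$. Let $\mathcal D$ be a finite $\Lambda^{-1}$-net in the unit sphere of $E$. For $w\in\mathcal D$, consider the parallelogram
$$p_1=x,\qquad p_2=x+\tfrac h2+\Lambda|h|w,\qquad p_3=x+h,\qquad p_4=x+\tfrac h2-\Lambda|h|w.$$
Write $Q_{ij}=\langle u(p_j)-u(p_i),p_j-p_i\rangle$. Since $p_1+p_3=p_2+p_4$,
$$Q_{13}=Q_{12}+Q_{23}+Q_{34}+Q_{41}-Q_{24}.\tag{9}$$
For each of the five pairs on the right, there is a unit vector $e_{ij}$ parallel to $p_j-p_i$ with $|e_{ij}-w|\le1/\Lambda$. Define
$$\Delta^w_{ij}(x):=\big|\tau_{\varepsilon/2}(\langle u(p_j),e_{ij}\rangle)-\tau_{\varepsilon/2}(\langle u(p_i),e_{ij}\rangle)\big|.$$
Since $|\Pi e_{ij}|\ge\frac12$, Lemma 1(i) shows that the bounded function $\tau_{\varepsilon/2}(\langle u(x),e_{ij}\rangle)+\alpha\langle x,e_{ij}\rangle$ is nondecreasing in the direction $e_{ij}$ on $B_0$. Integration along lines gives
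$$\int_B\Delta^w_{ij}\,dx\le C|h|.\tag{10}$$

Fix $x\in B$. Since $E\cap u(x)^\perp\ne\{0\}$, some $w\in\mathcal D$ satisfies $|\langle u(x),w\rangle|\le\eta$. We claim that, for this $w$,
$$|Q_{13}|\le C|h|\sum\Delta^w_{ij}(x).\tag{11}$$
If one of the five terms is at least $\eta$, this follows from $|Q_{13}|\le2M|h|$.

Otherwise, all five are smaller than $\eta$. Replacing $w$ by $e_{ij}$ changes an inner product with a value of $u$ by at most $\eta$. Moving along the sides of the parallelogram, we obtain $|\langle u(p_l),w\rangle|\le4\eta$ for $l=2,4$, and then $|\langle u(p_3),w\rangle|\le7\eta$. Hence all the numbers $|\langle u(p_l),e_{ij}\rangle|$ are at most $8\eta<\varepsilon/2$, and no truncation occurs. Therefore $|Q_{ij}|\le2\Lambda|h|\Delta^w_{ij}(x)$, and (9) gives (11).

Summing (10) over $\mathcal D$ proves (8). Taking $h=se$, letting $s\downarrow0$ and polarizing in $e$, we find that $\mathcal Eu$ is a locally finite measure on $\Omega$.

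Lemma 3 now applies to the product of $u$ with a cutoff function. Thus $u$ agrees on $B$ with Lipschitz maps outside sets of arbitrarily small measure. Consequently, $\nabla u$ exists almost everywhere, and $(u(\cdot+se)-u)/s\to\nabla u\,e$ in measure. Fatou's lemma and (8) give
$$\nabla u+\nabla u^{\mathsf T}\in L^1(B).\tag{12}$$

Put $X(x):=\nabla u(x)+\alpha I$. At almost every $x$ and for every unit vector $e$, there are $r_m\downarrow0$ and unit vectors $e_m\to e$ with $(u(x+r_me_m)-u(x))/r_m\to\nabla u(x)e$. Since $\Gamma(u(x))$ is open, Lemma 1(ii) yields
$$\langle X(x)e,e\rangle\ge0\quad\text{for all }e\in\Gamma(u(x)).\tag{13}$$
For $\xi\in E$ with $|\xi|<\varepsilon$, the cone $\Gamma(u(x))$ contains every $e\perp u(x)-\xi$ with $\Pi e\ne0$. By density, the inequality in (13) holds on all of $(u(x)-\xi)^\perp$.

**Step 3.** Let $L$ be a linear subspace of dimension $m+1\ge2$, with orthogonal projection $\Pi_L$. Let $\xi\in E$, $|\xi|<\varepsilon$, and $c>0$. Put
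$$U=\{x\in B:|\Pi_L(u(x)-\xi)|\ge c\},\qquad G(x)=L\cap(u(x)-\xi)^\perp.$$
We show that
$$\int_U\det\big(X(x)|_{G(x)}\big)\,dx<\infty.\tag{14}$$
The integrand is nonnegative by Step 2 and Lemma 2(i). The argument adapts the use of Minty's parametrization for monotone maps in [13].

After splitting $U$ into finitely many parts and decreasing $c$, we may assume that $\gamma:=\langle u-\xi,\nu\rangle\ge c$ on $U$ for a fixed unit vector $\nu\in L$. Put $G_0=L\cap\nu^\perp$ and write
$$x=w+s\nu+x'\quad(w\in G_0,\ x'\perp L),\qquad\Pi_L(u-\xi)=\gamma\,(q+\nu)\quad(q\in G_0).$$
The map $q$ is bounded on $U$, say $1+|q|^2\le C_0$. Choose $\beta>2\alpha C_0/c$ and define
$$\Psi(x):=\Big(\beta w+q,\ s-\frac{|q|^2}{2\beta},\ x'\Big).$$

This bounded map is injective on $U$. Indeed, suppose that $\Psi(\tilde x)=\Psi(x)$ with $\tilde x\ne x$, and put $v=\tilde w-w$. Then $\tilde q-q=-\beta v$ and $\tilde s-s=-\frac12\langle q+\tilde q,v\rangle$. Hence $0<|\tilde x-x|^2\le C_0|v|^2$, and
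$$\langle u(x)-\xi,\tilde x-x\rangle=\tfrac12\gamma\beta|v|^2>0,$$
$$\langle u(\tilde x)-\xi,\tilde x-x\rangle=-\tfrac12\tilde\gamma\beta|v|^2<-\alpha|\tilde x-x|^2.$$
This contradicts (1).

Up to a null set, $U$ is a countable disjoint union of measurable sets on which $\Psi$ is Lipschitz. The area formula therefore gives $\int_U|\det\nabla\Psi|<\infty$.

It remains to compute this determinant. At a fixed point $x$, define $J:G_0\to G(x)$ and $Y:G_0\to G_0$ by
$$Jv=v-\langle q,v\rangle\nu,\qquad Yv=\nabla q\,(Jv).$$
The derivatives of the first two components of $\Psi$ in the directions $Jv$ and $\nu$ are, respectively,
$$\big((\beta I+Y)v,\ -\beta^{-1}\langle q,(\beta I+Y)v\rangle\big)\quad\text{and}\quad\big(\nabla q\,\nu,\ 1-\beta^{-1}\langle q,\nabla q\,\nu\rangle\big).$$
The change of basis $(v,s)\mapsto Jv+s\nu$ has determinant one, so a row operation gives $\det\nabla\Psi=\det(\beta I+Y)$.

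Differentiating $\langle q,v'\rangle=\langle u-\xi,v'\rangle/\gamma$ for $v'\in G_0$ gives $Y=\gamma^{-1}J^{\mathsf T}\nabla u\,J$. Thus
$$\beta I+Y=\gamma^{-1}J^{\mathsf T}XJ+\big(\beta I-\alpha\gamma^{-1}J^{\mathsf T}J\big).$$
The eigenvalues of $J^{\mathsf T}J$ lie in $[1,C_0]$, so the second summand is positive semidefinite. Lemma 2(i) yields $\det\nabla\Psi\ge\gamma^{-m}\det(X|_G)$. Since $\gamma\le2M$, (14) follows.

**Step 4.** We prove (iii).

Fix $\xi_0\in E$ with $|\xi_0|=\varepsilon/2$. Apply (14) with $L=E$, $c=\varepsilon/2$ and $\xi=\pm\xi_0$. The two sets $U$ cover $B$. Every unit vector $w\in G(x)$ lies in $E$ and satisfies $|\langle u(x),w\rangle|\le\varepsilon/2$.

By (13) and Lemma 2(ii), all $k-1$ eigenvalues of the symmetric part of $X|_G$ are at least $(\varepsilon/5M)^2\kappa(X)$. Applying Lemma 2(i) to the symmetric and antisymmetric parts, we obtain
$$\det(X|_G)\ge\Big(\frac{\varepsilon^2}{25M^2}\,\kappa(X)\Big)^{k-1}.$$
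Since $\kappa(\nabla u)\le\kappa(X)+\alpha$, assertion (iii) follows.

**Step 5.** We prove (iv) and (i).

Regard the antisymmetric part $W$ of $\nabla u$ as a $2$-form, and vectors as $1$-forms. Let $\dim L=3$, and let $g_1,g_2$ be an orthonormal basis of $G(x)$. By Lemma 2(i),
$$W(g_1,g_2)^2\le\det(X|_G).$$
On an orthonormal basis of $L$, the form $(u-\xi)\wedge W$ takes the value $\pm|\Pi_L(u-\xi)|\,W(g_1,g_2)$. By (14), this function belongs to $L^2(U)$.

Fix $t_0\in\mathbb B(0,M)$. Since $k\ge3$, there are $\xi_1,\xi_2,\xi_3\in E$ with $|\xi_i|<\varepsilon$ such that the vectors $t_0-\xi_i$ are linearly independent. If a $2$-form $W$ satisfies $(t_0-\xi_i)\wedge W=0$ for all three $i$, then $W=0$. Indeed, expand $W$ in a basis beginning with these three vectors. The index pair of any nonzero coefficient would have to contain $1$, $2$ and $3$.

Choose an orthonormal basis $f_1,\dots,f_n$ with $\langle t_0-\xi_i,f_l\rangle\ne0$ for all $i,l$. There are an open neighborhood $O$ of $t_0$ and constants $c,C>0$ such that, for all $t\in O$ and all $2$-forms $W$,
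$$|\langle t-\xi_i,f_l\rangle|\ge c,\qquad|W|\le C\sum_{i=1}^3|(t-\xi_i)\wedge W|.$$
Apply the preceding $L^2$ bound to each $\xi_i$ and to each $L$ spanned by three of the $f_l$. It follows that $W\in L^2(B\cap u^{-1}(O))$. Finitely many such neighborhoods cover $\mathbb B(0,M)$, which proves (iv).

Together with (12), this gives $\nabla u\in L^1_{\rm loc}$. Lemma 3, applied after a cutoff, proves (i).

**Step 6.** We prove (ii).

Write $D^su=d\otimes\nu|D^su|$ as in Lemma 4. Fix a unit vector $e$ with $c:=\varepsilon|\Pi e|>0$. Choose $\varphi\in C^1(\mathbb R)$ with $0<\varphi'\le1$ on $(-c,c)$ and $\varphi'=0$ elsewhere. Since $\varphi=\varphi\circ\tau_c$, Lemma 1(i) gives
$$\partial_e[\varphi(\langle u,e\rangle)]\ge-\alpha\mathcal L^n.$$
The singular part of this measure is therefore nonnegative. Apply Lemma 4 to a countable dense set of directions $e$. At $|D^su|$-almost every point of $B$, we obtain
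$$\langle d,e\rangle\langle\nu,e\rangle\ge0\quad\text{for all }e\in\Gamma(u^-).$$
Since $k\ge3$, there is a unit vector $w\in E$ orthogonal to both $u^-$ and $\nu$. Lemma 2(ii) gives $\kappa(d\otimes\nu)=0$, which forces $d=\nu$. $\square$

The following theorem shows that, for bounded $V$, the exponents in Theorems 1 and 2 and the restriction $k\ge3$ cannot be improved.

**Theorem 3.** *Let $\Omega\subseteq\mathbb R^n$ be nonempty, bounded, open and convex. Let $V$ be a nonempty bounded set whose affine hull has dimension $k$. In each of the following cases, there is a bounded continuous map $u:\Omega\to\mathbb R^n$ that is stably pseudomonotone with respect to $V$ and has the stated property.*

*(i) If $k\ge2$ and $q>k-1$, then $u$ is differentiable almost everywhere and $\lambda^q\mathcal L^n(\{x\in B:\kappa(\nabla u(x))>\lambda\})$ is unbounded for some closed ball $B\subseteq\Omega$. In particular, $\kappa(\nabla u)\notin L^q_{\rm loc}$, and $\mathcal L^n(\mathcal N_\lambda)$ is not $O(\lambda^{-q})$.*

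*(ii) If $k\le2$, then $u\notin BV_{\rm loc}$.*

*(iii) If $q>2$, then the curl of $u$ does not belong to $L^q_{\rm loc}$.*

**Proof.** After translations and a rotation, we may assume that $0\in\Omega$ and $V\subseteq\mathbb R^k\times\{0\}$. It suffices to construct the examples on a large ball in $\mathbb R^k$ for (i), and in $\mathbb R^2$ for (ii) and (iii). They extend to $\mathbb R^n$ by $(x,x')\mapsto(u(x),0)$.

We use the following observation. Let $v$ be bounded, and fix a vector $t_0$ and $c>0$. Suppose that $\langle v,e\rangle$ is nondecreasing in the direction $e$ for every unit vector $e$ with $|\langle t_0,e\rangle|<c$. Then
$$u=v+\Lambda t_0\ \text{ is stably pseudomonotone with respect to }V\text{ for large }\Lambda.\tag{15}$$
Indeed, in each remaining direction, $\langle u-\xi,e\rangle$ has the sign of $\langle t_0,e\rangle$ at every point.

(i) Choose $\gamma\in(0,1)$ with $q(1-\gamma)>k-1$. Let $\chi$ be smooth, supported in $(1,2)$, and equal to $1$ on $[\frac43,\frac53]$. For $(w,s)\in\mathbb R^{k-1}\times\mathbb R$, define
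$$v(w,s)=\big(|w|^{\gamma-1}w,\ \zeta(w,s)\big),\qquad\zeta(w,s)=\eta\sum_{j\ge1}2^{-\gamma j}\chi(2^j|w|)\sin(2^js),$$
with $v(0,s)=0$ and $\eta>0$. The map $v$ is continuous and is smooth off the axis $w=0$. There, $|\nabla\zeta|\le C\eta|w|^{\gamma-1}$. For a unit vector $e$ with $|e_k|<\frac12$ and small $\eta$,
$$\langle\nabla v\,e,e\rangle\ge\big(\tfrac34\gamma-C\eta\big)|w|^{\gamma-1}\ge0.$$
A line in such a direction meets the axis at most once. Hence (15) applies with $t_0$ the last coordinate vector.

For large $j$, we have $\kappa(\nabla v)\ge-\partial_s\zeta>\frac\eta22^{(1-\gamma)j}$ on a subset of measure at least $c\,2^{-(k-1)j}$ of a fixed ball about the origin. This proves (i).

(ii) We use the laminate introduced by Conti, Faraco and Maggi [21] for Korn's inequality in $L^1$. Put $Z(a,b)=\begin{pmatrix}1&a\\b&1\end{pmatrix}$. The identities
$$Z(s,s)=\tfrac13Z(-s,s)+\tfrac23Z(2s,s),\qquad Z(2s,s)=\tfrac14Z(2s,-2s)+\tfrac34Z(2s,2s)$$
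are rank-one splittings. Iterating them $N$ times from $Z(1,1)$ produces a laminate with mass $2^{-j}/3$ at $Z(-2^j,2^j)$ for $0\le j<N$. Every atom $Z(a,b)$ has $a+b\ge0$. Hence $\langle Z(a,b)e,e\rangle\ge1$ for all unit vectors $e$ with $e_1e_2>0$.

Choose disjoint open squares $Q_i$ in a small disk about the origin, and integers $N_i\ge1/\mathcal L^2(Q_i)$. On $Q_i$, define $v$ by Lemma 5, with $N=N_i$ and $\delta\le2^{-i}$. Elsewhere, put $v(x)=Z(1,1)x$.

If only finitely many squares are modified, the resulting map is Lipschitz, and its $e$-component is nondecreasing in every direction $e$ with $e_1e_2>0$. The uniform limit $v$ is continuous and has the same monotonicity property. Thus (15) applies with $t_0=(1,-1)$ and $c=1$. Finally,
$$\int_{Q_i}|\nabla v|\ge\tfrac16N_i\,\mathcal L^2(Q_i)\ge\tfrac16\quad\text{for every }i,$$
so $v\notin BV_{\rm loc}$.

(iii) Choose $\gamma\in(0,1)$ with $q(1-\gamma)\ge2$, and put $u(x)=|x|^{\gamma-1}\big(x+\gamma(-x_2,x_1)\big)$, $u(0)=0$. The Jacobian of $|x|^{\gamma-1}x$ is symmetric, with eigenvalues $\gamma|x|^{\gamma-1}$ and $|x|^{\gamma-1}$. Hence $u$ is monotone. Its curl is $\gamma(1+\gamma)|x|^{\gamma-1}$, which is not in $L^q_{\rm loc}$. $\square$

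## 5. Application to Vector Variational–Hemivariational Inequalities

Let $\Omega\subseteq\mathbb R^n$ be open and convex, let $\mathcal S\subseteq\Omega$ be convex, and let $\Theta\in\mathbb R^n$. We use the Clarke derivative $P^\circ$ and subdifferential $\partial_cP$ as in [22]. For $j=1,\dots,p$, we impose on $\Omega$ the following versions of the hypotheses of [5].

**(H1)** $T_j:\Omega\rightrightarrows\mathbb R^n$ is locally bounded and has closed graph. The bifunction $F_j:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is upper semicontinuous. Each $F_j(v,\cdot)$ is positively homogeneous and proper subodd, that is, $\sum_iF_j(v,d_i)\ge0$ whenever $\sum_id_i=0$.

**(H2)** The functions $g_j$ and $\psi_j(z,\cdot)$ are real-valued and convex, $\psi_j$ is continuous, and $P_j$ is locally Lipschitz. For some $\alpha\ge0$ and all $y,z\in\Omega$,
$$\psi_j(y,z)-\psi_j(y,y)+\psi_j(z,y)-\psi_j(z,z)\le\alpha|y-z|^2.$$

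**(H3)** $F_j$ is $T_j$-stably $(g_j,\psi_j)$-pseudomonotone with respect to $\Theta$ and $V(P_j):=-\partial_cP_j(\Omega)$. Explicitly, put
$$R_j(z,y):=g_j(y)-g_j(z)+\psi_j(z,y)-\psi_j(z,z)-\langle\Theta,y-z\rangle.$$
For all $v\in T_j(z)$, $w\in T_j(y)$ and $\zeta\in V(P_j)$, we require
$$F_j(v,y-z)+R_j(z,y)\ge\langle\zeta,y-z\rangle\ \Longrightarrow\ F_j(w,z-y)-R_j(z,y)\le\langle\zeta,z-y\rangle.$$

Let $k_j$ be the dimension of the affine hull of $V(P_j)$. Then $k_j\ge3$ unless $P_j$ is, on $\Omega$, a linear function plus a function of at most two linear forms.

Put $H_j(z,y):=\max_{v\in T_j(z)}F_j(v,y-z)+R_j(z,y)$, and consider the problem of finding $z\in\mathcal S$ such that
$$\max_j\big[H_j(z,y)+P_j^\circ(z;y-z)\big]\ge0\quad\text{for all }y\in\mathcal S.\tag{16}$$
For single-valued $T_j$, this is the GSMWVVHI of [5]. In general, it is the version in which the elements of $T_j(z)$ may depend on $y$. To each criterion, we associate the operator
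$$A_j(z):=\{a:\langle a,\cdot\rangle\le F_j(v,\cdot)\text{ for some }v\in T_j(z)\}+\partial[R_j(z,\cdot)](z).$$

The following theorem transfers our results to these operators and gives a test for the existence of potentials.

**Theorem 4.** *Assume (H1)–(H3).*

*(i) Each $A_j$ has nonempty values, is locally bounded, and is $\alpha$-relaxed stably pseudomonotone with respect to the connected set $V(P_j)$. Thus Theorem 2 applies if $k_j\ge3$, and Remark 1 applies on compact convex subsets of $\Omega$ if $k_j=n$.*

*(ii) Let $k_j\ge3$, and let $u_j$ be a selection of $A_j$. Then $u_j=\nabla f_j$ almost everywhere for a locally Lipschitz function $f_j$ if and only if $\nabla u_j$ is symmetric almost everywhere.*

*(iii) If such potentials exist for all $j$, then $z\in\mathcal S$ solves (16) if and only if*
$$\max_j\big[f_j^\circ(z;y-z)+P_j^\circ(z;y-z)\big]\ge0\quad\text{for all }y\in\mathcal S.\tag{17}$$
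*This is a first-order stationarity condition for minimizing $(f_1+P_1,\dots,f_p+P_p)$ over $\mathcal S$ in the weak Pareto sense.*

**Proof.** (i) By proper suboddness, the function
$$d\mapsto\inf\Big\{\sum_iF_j(v,d_i):\sum_id_i=d\Big\}$$
lies between $-F_j(v,-d)$ and $F_j(v,d)$. It is finite and sublinear, so it has a linear minorant. Hence $A_j(z)\ne\emptyset$.

Local boundedness follows from (H1) and from the fact that the convex functions $R_j(z,\cdot)$ are locally bounded, locally uniformly in $z$. The set $V(P_j)$ is connected because $\partial_cP_j$ is upper semicontinuous with nonempty convex values.

By (H2), $R_j(z,y)+R_j(y,z)\le\alpha|y-z|^2$. Thus (H3) gives, for $\zeta\in V(P_j)$,
$$H_j(z,y)\ge\langle\zeta,y-z\rangle\ \Longrightarrow\ H_j(y,z)\le\langle\zeta,z-y\rangle+\alpha|y-z|^2.\tag{18}$$
Since $\langle a,y-z\rangle\le H_j(z,y)$ for all $a\in A_j(z)$, implication (1) follows.

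(ii) By Theorem 2(ii), the measure $Du_j$ is symmetric exactly when $\nabla u_j$ is symmetric almost everywhere. On a convex open set, a locally bounded field has a symmetric distributional derivative exactly when it is the gradient of a locally Lipschitz function.

(iii) For almost every $z'$, we have $\langle\nabla f_j(z'),y-z'\rangle\le H_j(z',y)$ for all $y\in\Omega$. The derivative $f_j^\circ(z;d)$ is the upper limit of $\langle\nabla f_j(z'),d\rangle$ as $z'\to z$ outside any prescribed null set ([22], Theorem 2.5.1). Since $H_j$ is upper semicontinuous,
$$f_j^\circ(z;y-z)\le H_j(z,y)\quad\text{for all }y,z\in\Omega.\tag{19}$$
Hence (17) implies (16).

Conversely, let $z$ solve (16). Fix $y\in\mathcal S$, and put $d=y-z$ and $z_t=z+td$. For some $j$, we have $H_j(z,z_t)\ge-tP_j^\circ(z;d)$ along a sequence $t\downarrow0$. Choose $\zeta\in-\partial_cP_j(z)$ with $\langle\zeta,d\rangle=-P_j^\circ(z;d)$. Along this sequence, (18) and (19) give
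$$-tf_j^\circ(z_t;d)\le f_j^\circ(z_t;-td)\le H_j(z_t,z)\le tP_j^\circ(z;d)+\alpha t^2|d|^2.$$
Divide by $t$ and use the upper semicontinuity of $f_j^\circ$ to obtain (17). $\square$

**Remark 2.** The symmetry test fails for operators that are stably pseudomonotone with respect to a bounded planar set. Let $\phi$ be the Cantor function and $v(x)=(0,\phi(x_1))$. Then (15) applies with $t_0=(1,-1)$ and $c=1$. The resulting continuous map has zero Jacobian almost everywhere, but it is not a gradient.

## 6. Conclusions and Future Research Directions

For locally bounded operators on open convex sets and connected sets $V$, the gap between stable pseudomonotonicity and monotonicity is controlled by the affine dimension $k$ of $V$. For $k\ge3$, the operator has locally bounded variation, its singular derivative has the same form as that of a monotone map, and its monotonicity defect lies in $L^{k-1}_{\rm loc}$. For bounded $V$, neither the condition on $k$ nor the exponent can be improved. For $k=n$ and bounded data, adding $\lambda I$ restores monotonicity outside a set of measure $O(\lambda^{1-n})$. Unlike pseudomonotonicity, these properties are preserved under arbitrary constant loads and finite positive combinations of criteria.

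Two questions remain open here. First, the bound on $\mathcal N_\lambda$ is proved only for $k=n$, and we do not know whether $\mathcal L^n(\mathcal N_\lambda)=O(\lambda^{1-k})$ when $3\le k<n$. Second, the threshold in (2) does not depend on $n$, which suggests looking for an analogue in Hilbert spaces with a suitable notion of negligible set.
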